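# A Short Proof that Optimal Approximations in Behavior Composition Are Unique

Claude

*Autonomous unpublished manuscript*

**Abstract.** In behavior composition, a controller must implement a target module by delegating its actions to a set of available devices. When this is impossible, one asks for an optimal approximation: a realizable module that the target simulates and that is maximal with this property. Yadav and Sardina showed that it is unique up to simulation equivalence. We prove uniqueness and existence together, for arbitrary finite nondeterministic systems and targets, from one product construction and one explicit simulation relation. The same result yields their construction for deterministic systems. It also yields the completeness of their imported controllers and, for deterministic targets, their soundness, provided that finite traces are counted only when approximations may terminate. An example shows that soundness fails for nondeterministic targets.

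## 1 Introduction

The behavior composition problem [3, 4, 5] asks for a controller that makes a collection of partially controllable devices act as a desired target module. Many instances have no solution. For these, Yadav and Sardina [1] proposed replacing the target by a best realizable part of it, with parts compared by simulation. Their central result is that this *optimal approximation* is unique up to simulation equivalence.

In [1], uniqueness is obtained by merging two approximations. Further arguments extend an approximation by sets of traces, to relate it to controllers for the original target, and use an ATL game, to compute it for deterministic systems. Existence for nondeterministic systems came later, through a belief-level construction [2].

Here we replace these arguments by one observation. Intuitively, a realizable approximation has two things to certify at each of its states: where the original target is, and where the system may be. The first is a target state and the second is a set of system states. We form the behavior whose states are *all* such pairs, and allow every step that respects both components. The components themselves show that this behavior is an approximation. Any other approximation is simulated by it, simply by following its certificates.

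The rest of the paper is arranged as follows. Sections 2 and 3 fix the framework and describe realizability by a local condition. Section 4 gives the main theorem, which contains [1, Theorem 2], and applies it to imported controllers [1, Theorem 4]. Section 5 treats deterministic systems [1, Theorem 5], and Section 6 discusses earlier work. All proofs are in the Appendix. The proof of the main theorem is Appendix A.1, and it uses no outside result.

## 2 The Behavior Composition Framework

We use the setting of [1].

**Behaviors.** A *behavior* consists of a set of states, an initial state, and transitions $b\xrightarrow{a}b'$ labelled by actions. State sets are finite unless we say otherwise. A behavior is *deterministic* if each state has at most one $a$-successor for each action $a$.

A *trace* is a finite or infinite path from the initial state, and a *history* is a finite trace. For a history $\rho$, we write $\operatorname{last}(\rho)$ for its last state, $[\rho]$ for its sequence of actions, and $\rho e$ for its extension by a transition $e$.

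**System.** A *system* is a tuple $\mathcal S=\langle\mathcal B_1,\dots,\mathcal B_n\rangle$ of available behaviors. Let $Q$ be the product of their state sets, with initial state $s_0$. For $s\in Q$, let $\delta(s,a,k)$ be the set of states obtained from $s$ by moving its $k$-th component along an $a$-transition of $\mathcal B_k$. A *system history* is a finite sequence of steps $s\xrightarrow{a,k}s'$, with $s'\in\delta(s,a,k)$, starting at $s_0$.

**Target.** A *target* $\mathcal T$ is a possibly nondeterministic behavior with state set $T$ and initial state $t_0$. Its user requests one transition at a time.

**Termination.** There are two consistent ways to treat states with no outgoing transition, and our theorems hold under both.

- **(F)** Such states are allowed. Both finite and infinite traces count when controllers are compared.
- **(N)** Such states are excluded, except in the *empty* approximation, which has one state and no transitions. Only infinite traces count when controllers are compared.

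The paper [1] excludes such states but also counts finite traces. The counting matters only in Section 4.1, where we explain why this mixture must be avoided.

## 3 Controllers and Compositions

A *controller* for a target $\mathcal U$ is a partial function $C$ that takes a system history $h$ and a transition $e$ of $\mathcal U$, and returns an index $k=C(h,e)$. If $a$ is the action of $e$, we say that $C$ *serves* $e$ at $h$ when $k$ is defined and $\delta(\operatorname{last}(h),a,k)\neq\emptyset$.

The *runs* of $C$ are pairs $(\rho,h)$ of a target history and a system history, generated as follows. The pair of initial states is a run. If $(\rho,h)$ is a run, $e$ is an $a$-transition leaving $\operatorname{last}(\rho)$, $k=C(h,e)$ and $s'\in\delta(\operatorname{last}(h),a,k)$, then $(\rho e,\;h\xrightarrow{a,k}s')$ is a run.

The controller *realizes* a trace $\tau$ if it serves $e$ at $h$ whenever $\rho e$ is a prefix of $\tau$ and $(\rho,h)$ is a run. It is an *exact composition* if it realizes every trace.

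Let $\Delta^C$ be the set of counted traces that $C$ realizes. We say that $C'$ *dominates* $C$ if $\Delta^C\subseteq\Delta^{C'}$. A *maximal composition* is a controller that no controller strictly dominates.

Exactness can be certified locally. For $X,Y\subseteq Q$, write

$$X\overset{a}{\Longrightarrow}Y\quad\text{iff}\quad\text{for every } s\in X \text{ there is } k \text{ with } \emptyset\neq\delta(s,a,k)\subseteq Y .$$

That is, from anywhere in $X$, action $a$ can be delegated so that the system surely ends in $Y$. This remains true if $X$ is replaced by a subset.

An *annotation* of a behavior $\mathcal U$ with initial state $u_0$ assigns a set $X_u\subseteq Q$ to each state $u$, so that $s_0\in X_{u_0}$ and

$$u\xrightarrow{a}u'\quad\text{implies}\quad X_u\overset{a}{\Longrightarrow}X_{u'} .$$

**Lemma 1.** *A behavior, finite or infinite, has an exact composition on $\mathcal S$ iff it has an annotation.*

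This is the ND-simulation criterion of [4, 5], adapted to requests that are transitions. We include its short proof.

## 4 Target Approximation

A *simulation* of $\mathcal U$ by $\mathcal V$ is a relation $R$ between their states such that, whenever $u\,R\,v$ and $u\xrightarrow{a}u'$, there is a transition $v\xrightarrow{a}v'$ with $u'\,R\,v'$ [10]. We write $u\preceq v$ if some simulation relates $u$ to $v$. The relation $\preceq$ is itself a simulation, and it is transitive. We write $\mathcal U\preceq\mathcal V$ if the initial states are so related. Two behaviors are *simulation equivalent* if each simulates the other.

An *approximation* of $\mathcal T$ on $\mathcal S$ is a behavior $\mathcal U\preceq\mathcal T$ that has an exact composition on $\mathcal S$. It is *optimal* if no approximation lies strictly above it in the preorder $\preceq$.

Define $\mathcal T^*$ to have state set $T\times 2^Q$, initial state $(t_0,\{s_0\})$, and transitions

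$$(t,X)\xrightarrow{a}(t',Y)\quad\text{iff}\quad t\xrightarrow{a}t'\ \text{ and }\ X\overset{a}{\Longrightarrow}Y .$$

Under (N), we then *trim* it by deleting the states from which no infinite path starts. If this deletes the initial state, we take the empty approximation.

**Theorem 1 (main theorem).** *Let $\mathcal S$ be any system and $\mathcal T$ any target. Under either convention, $\mathcal T^*$ is an approximation of $\mathcal T$ on $\mathcal S$ that simulates every approximation, even those with infinitely many states. Consequently, an optimal approximation exists and is unique up to simulation equivalence.*

The proof rests on a single relation. A state $u$ of an annotated approximation is matched by $(t,X)$ whenever $u\preceq t$ and $X\subseteq X_u$.

For an example, let $\mathcal B_1$ perform $a$ and then repeat $b$, and let $\mathcal B_2$ perform $a$ and then repeat $c$. Take the target that performs $a$ and then offers both $b$ and $c$ forever. In $\mathcal T^*$, the set entered by the first step contains a state in which $c$ is impossible or one in which $b$ is impossible. So the user must commit at that step, and $\mathcal T^*$ is simulation equivalent to

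$$\mathcal T_{bc}:\qquad v_0\xrightarrow{a}v_1,\quad v_1\xrightarrow{b}v_1,\qquad v_0\xrightarrow{a}v_2,\quad v_2\xrightarrow{c}v_2 .$$

### 4.1 Imported Controllers

Let $\tilde{\mathcal T}$ be an optimal approximation with exact composition $\tilde C$. Following [1], an *explanatory function* $E$ assigns to each action sequence $\sigma$ that $\tilde{\mathcal T}$ can perform a history $E(\sigma)$ of $\tilde{\mathcal T}$ with actions $\sigma$. It *induces* the following controller for $\mathcal T$:

$$C(h,\;t\xrightarrow{a}t')=\tilde C\big(h,\ \text{last transition of }E([h]\,a)\big).$$

This is undefined when $E([h]\,a)$ is undefined. An *imported* controller is an induced controller that no induced controller strictly dominates.

**Theorem 2.** *Under either (F) or (N), for any system, any optimal approximation $\tilde{\mathcal T}$ and any exact composition $\tilde C$ for it, the following hold.*

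1. *(Soundness.) If $\mathcal T$ is deterministic, every imported controller is a maximal composition.*
2. *(Completeness.) For every $\mathcal T$, the union of the sets $\Delta^C$ over the imported controllers equals their union over the maximal compositions. Both consist of all counted traces that some controller realizes.*

Theorem 4 of [1] states soundness without assuming determinism, but in that generality it is false. Take $\mathcal T_{bc}$ itself as the target, on the system of our example. It has an exact composition, which sends $v_0\xrightarrow{a}v_1$ to $\mathcal B_1$ and $v_0\xrightarrow{a}v_2$ to $\mathcal B_2$. An induced controller looks only at the action of a request, so it sends both requests to the same behavior. It then fails on $ab$ or on $ac$. Hence no imported controller is a maximal composition.

The conventions cannot be mixed either. In the smart house of [1], the finite trace lightOn · movie · web is realizable but has no realizable continuation. A non-terminating approximation must omit it, so no induced controller realizes it.

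## 5 Optimal Approximations for Deterministic Systems

When the available behaviors are deterministic, singleton sets suffice. Let $\mathcal T^\times$ have states $T\times Q$, initial state $(t_0,s_0)$, and transitions

$$(t,s)\xrightarrow{a}(t',s')\quad\text{iff}\quad t\xrightarrow{a}t'\ \text{ and }\ s'\in\delta(s,a,k)\text{ for some }k .$$

Under (N), it is trimmed as before.

**Theorem 3.** *If all available behaviors are deterministic, then $\mathcal T^\times$ is an optimal approximation of $\mathcal T$, under either convention. Under (N) it is, up to unreachable states, the behavior extracted from the ATL winning set in [1, Theorem 5].*

Thus $|T|\cdot|Q|$ states suffice in this case, against $|T|\cdot2^{|Q|}$ in general.

## 6 Discussion

We have derived uniqueness, existence, the results on imported controllers and the deterministic construction from one fact: $\mathcal T^*$ simulates every annotated behavior that $\mathcal T$ simulates. Uniqueness and existence are known results [1, 2]. Our contribution is the proof, together with the correction in Section 4.1.

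The uniqueness proof in [1] merges the initial states of two approximations and takes the result to be an approximation. This step fails when initial states can be re-entered. For instance, suppose the target and the only available behavior both choose at the first step between repeating $b$ and repeating $c$. The one-state $b$-loop and the one-state $c$-loop are approximations, but their merger performs $bc$.

A fresh initial state repairs the step. The repaired argument is also short, so for uniqueness alone our saving is modest: there is no merging and no controller defined by cases. However, closure under binary merging does not exclude infinite ascending chains, so it does not show that an optimal approximation exists. Nor does it give the other two theorems, which need separate arguments in [1] and are consequences of Theorem 1 here.

The closest work is that of Yadav, Felli, De Giacomo and Sardina [2], who prove existence and compute the optimum for nondeterministic systems. The idea of using sets of states is theirs. As we recall their construction, it first forms a product of system and target, and then generates belief states as the exact outcomes of assignments of behaviors to states. We have not compared the two proofs line by line. Our transitions ask only for containment, so every annotation supplies transitions of $\mathcal T^*$ as it stands, and maximality is a one-step check.

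Felli, Yadav and Sardina [6] treat deterministic systems by supervisory control. For the related similarity control problem, Takai [7] and Wang et al. [8] build maximally permissive supervisors from sets of states, and [8] likewise admits non-minimal successor sets and exhibits an explicit simulation. Reading the sets $X_u$ as assertions attached to control points goes back to Floyd [9].

## A Appendix

### A.1 Proof of the main theorem

**Proof of Lemma 1.** Suppose we have an annotation. When $\operatorname{last}(h)\in X_u$, answer the request $u\xrightarrow{a}u'$ with an index $k$ such that $\emptyset\ne\delta(\operatorname{last}(h),a,k)\subseteq X_{u'}$. By induction, every run $(\rho,h)$ has $\operatorname{last}(h)\in X_{\operatorname{last}(\rho)}$. So every request is served.

Conversely, let $C$ be exact, and let $X_u$ be the set of system states that occur together with $u$ at the end of some run. Then $s_0\in X_{u_0}$. Given $s\in X_u$ and $u\xrightarrow{a}u'$, take a run ending in $(u,s)$ and let $k$ be the answer of $C$ to this request. The set $\delta(s,a,k)$ is nonempty by exactness. Each of its members extends the run, and so lies in $X_{u'}$. ∎

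**Proof of Theorem 1.** The map $(t,X)\mapsto t$ is a simulation of $\mathcal T^*$ by $\mathcal T$, and the map $(t,X)\mapsto X$ is an annotation. So $\mathcal T^*$ is an approximation.

Let $\mathcal U$ be any approximation, with annotation $(X_u)$, and put

$$u\;R\;(t,X)\quad\text{iff}\quad u\preceq t\ \text{ and }\ X\subseteq X_u .$$

The initial states are related. Suppose $u\,R\,(t,X)$ and $u\xrightarrow{a}u'$, and choose $t\xrightarrow{a}t'$ with $u'\preceq t'$. Since $X\subseteq X_u\overset{a}{\Longrightarrow}X_{u'}$, we have

$$(t,X)\xrightarrow{a}(t',X_{u'})\qquad\text{and}\qquad u'\;R\;(t',X_{u'}) .$$

So $R$ is a simulation, and $\mathcal U\preceq\mathcal T^*$.

Under (N), trimming preserves both maps. It also preserves $R$, because a state that simulates a state of a non-terminating behavior starts an infinite path. The empty approximation is simulated by every behavior.

Thus $\mathcal T^*$ is optimal. Any optimal approximation lies below $\mathcal T^*$ but not strictly below it, and so is simulation equivalent to it. ∎

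### A.2 Imported controllers

**Proof of Theorem 2.** We first prove the following claim.

*Let $\Delta\subseteq\Delta^C$ for some controller $C$, and suppose that distinct finite prefixes of traces in $\Delta$ have distinct action sequences. Then some induced controller realizes every trace in $\Delta$.*

We may assume $\Delta\ne\emptyset$. Let $\mathcal U$ be the tree whose states are these prefixes, with a transition $\rho\xrightarrow{a}\rho e$ for each one-step extension among them, where $a$ is the action of $e$. Under (N), it is non-terminating. The map $\operatorname{last}$ is a simulation of $\mathcal U$ by $\mathcal T$. Answering $\rho\xrightarrow{a}\rho e$ as $C$ answers $e$ gives an exact composition for $\mathcal U$. By Theorem 1, $\mathcal U\preceq\mathcal T^*\preceq\tilde{\mathcal T}$.

By induction on length, choose histories $f(\rho)$ of $\tilde{\mathcal T}$ such that $[f(\rho)]=[\rho]$, $f(\rho e)$ extends $f(\rho)$, and the state $\rho$ of $\mathcal U$ is simulated by $\operatorname{last}(f(\rho))$. Set $E([\rho])=f(\rho)$, which is well defined by hypothesis, and complete $E$ arbitrarily to an explanatory function.

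At a history $h$ with $[h]=[\rho]$, the induced controller answers $e$ as $\tilde C$ answers the last transition of $f(\rho e)$. By induction, each of its runs $(\rho,h)$ along $\Delta$ therefore gives a run $(f(\rho),h)$ of $\tilde C$. Since $\tilde C$ is exact, every request along $\Delta$ is served. This proves the claim.

*Soundness.* If $\mathcal T$ is deterministic, the claim applies to every set $\Delta^C$. So every controller is dominated by an induced one. A controller strictly dominating an imported one would then give an induced controller doing the same, which is impossible.

*Completeness.* The claim applies to any single realizable counted trace, so each such trace is realized by an induced controller. It remains to show that every controller is dominated by a maximal composition, and every induced controller by an imported one.

Controllers form a product of finite sets, with "undefined" as one value, and so do explanatory functions. Both spaces are compact. Realizing a finite trace depends on finitely many coordinates, and an infinite trace is realized iff all its finite prefixes are. Hence, in either space, the points that realize a given set of traces form a closed set. Along a chain in the dominance order these closed sets are nonempty and nested, so they have a common point, which is an upper bound. Zorn's lemma now gives both statements. ∎

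### A.3 Deterministic systems

**Proof of Theorem 3.** Each set $\delta(s,a,k)$ has at most one element, so $(t,s)\mapsto\{s\}$ is an annotation of $\mathcal T^\times$. The map $(t,s)\mapsto t$ is a simulation. Hence $\mathcal T^\times$ is an approximation.

Relate $(t,X)$ to $(t,s)$ whenever $s\in X$. If $(t,X)\xrightarrow{a}(t',Y)$, then some $\delta(s,a,k)$ contains a state $s'\in Y$, and $(t,s)\xrightarrow{a}(t',s')$. So $\mathcal T^*\preceq\mathcal T^\times$, and trimming preserves this as in A.1. By Theorem 1, $\mathcal T^\times$ is optimal.

A state of the game in [1] records a system state $s$, a pending request $t\xrightarrow{a}t'$, and the last index used. In each round the controller chooses $k$, behavior $k$ performs $a$ or enters an error state, and the target chooses a request leaving $t'$. The controller and the target jointly try to avoid errors forever.

As the behaviors are deterministic, this coalition makes every choice. An error-free game state is therefore winning iff there is a transition $(t,s)\xrightarrow{a}(t',s')$ of $\mathcal T^\times$ to a state that starts an infinite path. The behavior extracted in [1] keeps the initial pair, the pairs $(t,s)$ occurring in winning states, and the game moves between winning states. Apart from a possibly isolated initial pair, these are exactly the states and transitions that survive trimming. ∎
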